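\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\def\w{\omega}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\hn{\widehat\nu_n}
\def\ha{\hat a}
\def\hc{\hat\chi}
\def\tp{\tilde\pi}
\def\en{\varepsilon_n}
\def\HH{\mathcal{H}}
\def\FF{\mathcal{F}}
\def\VV{\mathcal{V}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Asymptotic normality and efficiency of the unrestricted maximum likelihood estimator for a sub-ballistic random walk in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
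\maketitle

\begin{abstract}
A one-dimensional sub-ballistic random walk in an i.i.d.\ environment is observed until it hits the site $n$. Falconnet, Gloter and Loukianova proved that the maximum likelihood estimator (MLE) of the environment law $\nu$ is consistent, asymptotically normal and efficient within a regular finite-dimensional family. We dispense with the family and maximise the same likelihood over all probability measures. Let $\kappa$ be the Kesten--Kozlov--Spitzer exponent. If $\kappa<1/2$, then, with no regularity assumption on $\nu$, the error multiplied by $\sqrt n$ converges to the efficient Gaussian limit, uniformly over the H\"older ball of any order $s>\kappa+1/2$. This threshold cannot be lowered. For a finitely supported law, as in the Temkin model, the theorem holds for every $\kappa<1$, and the weights are estimated as accurately as if the support were known. For arbitrary laws with $1/2\le\kappa\le1$, we prove asymptotic normality and efficiency for a dense class of linear functionals.
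\end{abstract}

{\it Key words}: Asymptotic normality, Efficiency, Functional central limit theorem, Nonparametric maximum likelihood, Random walk in random environment, Sub-ballistic regime.
{\it MSC 2020}: Primary 62M05, 62G20; secondary 60K37.

\bigskip

Let $\w=(\w_x)_{x\in\mathbb Z}$ be i.i.d.\ random variables with an unknown law $\nu$ on $(0,1)$. Given $\w$, the walk $(X_t)_{t\ge0}$ starts at $0$ and moves from $x$ to $x+1$ with probability $\w_x$, and to $x-1$ otherwise. All limit statements refer to the \emph{annealed} law $\mathbf P$, in which $\w$ is averaged out. Put
\[
\rho_x=\frac{1-\w_x}{\w_x},\qquad T_n=\inf\{t: X_t=n\}.
\]
If $\E\log\rho_0<0$, the walk tends to $+\infty$. If also $\E\rho_0\ge1$, then $T_n/n\to\infty$ and the walk is called \emph{sub-ballistic} \cite{Sol}. The depth of its traps is then governed by the root $\kappa\in(0,1]$ of $\E\rho_0^\kappa=1$ \cite{KKS}. We wish to estimate $\nu$ from the path up to time $T_n$.

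Adelman and Enriquez \cite{AE} showed that a single path determines $\nu$. In a parametric family, the MLE is consistent \cite{CFLLM}, asymptotically normal and efficient \cite{FLM} when the walk is ballistic. Falconnet, Gloter and Loukianova \cite{FGL} obtained these three properties for sub-ballistic walks. They assume a compact finite-dimensional parameter set and a uniformly integrable log-likelihood ratio. For normality they also assume smoothness and a finite nonsingular Fisher information. Consistency for recurrent walks with finitely supported $\nu$ is proved in \cite{CFLL}.

Outside parametric families, Diel and Lerasle \cite{DL} constructed asymptotically normal estimators of the moments of $\nu$. From these they estimate a $\gamma$-H\"older distribution function, $\gamma\le2$, at the uniform rate $(\log n/n)^{\gamma/(2\gamma+4\kappa)}$. Havet, Lerasle and Moulines \cite{HLM} treat densities in a similar way. Neither work concerns the MLE or the efficient variance. The estimator studied here is the analogue of the Kiefer--Wolfowitz estimator \cite{KW} of a mixing law. For i.i.d.\ mixtures, asymptotic normality of some of its functionals is known under conditions on the mixing law or on the influence function \cite{LT,vdG,BP}. Its adaptation to finite support in Gaussian and Poisson mixtures is studied in \cite{ZV}.

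We show that the three conclusions of \cite{FGL} survive when the parameter is the law $\nu$ itself. In the main result, Theorem~\ref{theo:main}, the law may have a density, atoms, a singular part, or any combination of these. No ellipticity is needed when $\kappa<1/2$, and the estimator has no tuning parameter. The information operator has an unbounded inverse in general, and the solvability of the information equation is proved rather than assumed.

The proof rests on the following observation. A site left $m$ times to the right supplies a sample of $m$ geometric variables. Let $D_m$ be the Kullback--Leibler divergence between the true and the fitted law of such a sample. One population step of the EM algorithm, based on samples of size $u$, raises the expected log-likelihood of the site by at least $D_m+D_u-D_{m+u}$. The stationary law of $m$ is a mixture of geometric laws. This lets us randomise $u$ so that the average gain is exactly a positive combination of the $D_m$, with a polynomial tail of our choice. That identity controls the estimator, and its linear version inverts the information operator.

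Section~\ref{sect:est} introduces the estimator and the branching process behind it. Section~\ref{sect:res} contains the results and two examples. The proofs occupy Section~\ref{sect:proofs}.

\section{Unrestricted maximum likelihood estimator in the sub-ballistic case}\label{sect:est}

The following assumption is in force throughout.

\begin{assu}\label{assu}
\
\begin{itemize}
\item[i)] $\E|\log\rho_0|<\infty$ and $\E\log\rho_0<0$.
\item[ii)] For some $\kappa\in(0,1]$, $\E\rho_0^\kappa=1$ and $\E(\rho_0^\kappa\log^+\rho_0)<\infty$.
\end{itemize}
\end{assu}

When $\E\rho_0>1$, this follows from Assumption~1 of \cite{FGL}. The law of $\log\rho_0$ may be arithmetic.

Let $L_x^n$ be the number of left steps from $x$ before $T_n$. For $0\le x<n$, the number of right steps from $x$ is $L_{x+1}^n+1$. We call a pair of integers $o=(m,v)$ with $m\ge1$, $v\ge0$ an \emph{observation}. For a measure $\lambda$ on $[0,1]$, set
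\[
p_\lambda(o)=\int a^m(1-a)^v\,\dd\lambda(a),\qquad O_k=(L^n_{n-k+1}+1,\,L^n_{n-k}),\quad 1\le k\le n .
\]

\begin{defi}
Fix a closed set $A\subset[0,1]$ with $\nu(A)=1$. The estimator $\hn$ is any measurable maximiser of
\[
\ell_n(\lambda)=\sum_{k=1}^n\log p_\lambda(O_k)
\]
over all probability measures $\lambda$ on $A$.
\end{defi}

The case of main interest is $A=[0,1]$. Up to a term free of $\lambda$, $\ell_n$ is the criterion of \cite{FGL}. A maximiser exists by weak compactness. It does not charge $0$, since removing an atom at $0$ and renormalising increases $\ell_n$.

We recall from \cite{KKS,CFLLM} that $(L_n^n,\dots,L_0^n)$ has the law of $(Z_0,\dots,Z_n)$, where $Z$ is a branching process with one immigrant per generation. Here $Z_0=0$ and, given $\w$ and the past, $Z_k$ is a sum of $Z_{k-1}+1$ independent variables with law $(\w_k(1-\w_k)^i)_{i\ge0}$. The Markov chain $Z$ is irreducible and positive recurrent, with invariant law
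\begin{equation}\label{eq:pi}
\pi(u)=\E[S(1-S)^u],\qquad S=(1+\rho_1+\rho_1\rho_2+\cdots)^{-1}.
\end{equation}
We therefore take $O_k=(Z_{k-1}+1,Z_k)$ from now on.

We also need notation for a single site. Under $P_\lambda$, with expectation $E_\lambda$, a variable $\w$ has law $\lambda$ on $(0,1]$, and $\xi_1,\xi_2,\dots$ are conditionally i.i.d.\ with law $(\w(1-\w)^i)_{i\ge0}$. We write $P_a,E_a,p_a$ when $\lambda=\delta_a$. Let $\FF_m=\sigma(\xi_1,\dots,\xi_m)$ and $V_m=\xi_1+\dots+\xi_m$. The posterior mean
\[
E_\lambda[h\mid o]=p_{h\lambda}(o)/p_\lambda(o),
\]
evaluated at $o=(m,V_m)$, equals $E_\lambda[h(\w)\mid\FF_m]$.

Let $N$ be an independent variable such that $N-1$ has law $\pi$. The stationary law $\tp$ of $O_k$ is that of $(N,V_N)$ under $P_\nu$. We denote by $\tp_n$ the empirical law of $O_1,\dots,O_n$. Since $Z_0=0$, the invariance of $\pi$ gives
\begin{equation}\label{eq:dom}
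\mathbf P(O_k=o)\le\tp(o)/\pi(0).
\end{equation}

\section{Consistency and asymptotic normality results}\label{sect:res}

For $0<s\le1$, let $\HH_s$ be the set of functions $g$ on $[0,1]$ with $|g|\le1$ and $|g(a)-g(a')|\le|a-a'|^s$. It is compact for the uniform norm. Put $\|\lambda\|_s=\sup_{g\in\HH_s}|\lambda(g)|$. Then $\|\hn-\nu\|_1$ is the Wasserstein distance, that is, the $L^1$ distance between the distribution functions $\widehat F_n$ and $F$ of $\hn$ and $\nu$.

The size of the support enters through a number $d\in[0,1]$. \emph{The value $d=1$ is allowed for every $\nu$.} A value $d<1$ is allowed if the support of $\nu$ is a compact subset of $(0,1)$ that can be covered by $O(\delta^{-d})$ intervals of length $\delta$.

The constants $C,c>0$ depend only on $\nu$ and on fixed exponents, and $\asymp$ means equality up to such constants. The letter $\Lambda$ stands for a quantity of the form $C(\log n)^C$. All three may change from line to line. We abbreviate ``with probability tending to one'' to whp.

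\subsection{Consistency result}

\begin{theo}[Consistency]\label{theo:cons}
For every $\epsilon>0$, whp,
\[
\|\hn-\nu\|_1\le n^{-1/\max(2,\,2\kappa+d)+\epsilon}.
\]
\end{theo}

This is a by-product of a finer estimate, on which the limit theorems also depend. Set
\[
\mu=\Big(1-\frac1n\Big)\hn+\frac1n\nu,\qquad P=P_\nu,\qquad Q=P_\mu,\qquad m_n=n^{2/(2\kappa+d)}.
\]
Let $D_m$ be the Kullback--Leibler divergence of $P$ with respect to $Q$ on $\FF_m$. It is nondecreasing in $m$, and $D_m\le\log n$ because $P\le nQ$. Integrals with respect to $P$, $Q$, $\tp$ and the laws of $N,U,N'$ below are taken with $\mu$ held fixed.

\begin{prop}\label{prop:KL}
Let $\theta=\kappa$, or let $\kappa<\theta\le\kappa+d/2$ with $\theta<1$. Then whp
\[
D_m\le\Lambda\,(m/m_n)^\theta\qquad\text{for all }m\ge1 .
\]
\end{prop}

An entropy argument gives the case $\theta=\kappa$. The larger exponents come from the next proposition.

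\begin{prop}\label{prop:U}
We have $\P(N\ge m)\asymp m^{-\kappa}$. If $\kappa<\theta<1$, there are positive integer random variables $U$, independent of $N$, and $N'$ such that
\[
\P(U\ge m)\asymp m^{-(\theta-\kappa)},\qquad \P(N'\ge m)\asymp m^{-\theta},
\]
and, for every bounded sequence $(t_m)$,
\begin{equation}\label{eq:U}
\E[t_N+t_U-t_{N+U}]=\E\,t_{N'}.
\end{equation}
\end{prop}

Propositions~\ref{prop:KL} and~\ref{prop:U} are proved in Sections~\ref{sect:KL} and~\ref{sect:U}.

\subsection{Asymptotic normality results}

For bounded $h$, the one-parameter family $\nu_t=(1+t(h-\nu(h)))\nu$ has, at $t=0$, the score and Fisher information
\[
\dot\phi_h(o)=E_\nu[h\mid o]-\nu(h),\qquad \Sigma(h)=\tp(\dot\phi_h^2).
\]
The derivative of $\nu_t(g)$ is $\Cov_\nu(g,h)$. Hence the supremum of the Cram\'er--Rao bounds for $\nu(g)$ in these families is
\[
\VV(g)=\sup_h\frac{\Cov_\nu(g,h)^2}{\Sigma(h)}\qquad(0/0=0).
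\]
If $\VV(g)<\infty$, the Riesz theorem gives a unique $\psi_g$ in the $L^2(\tp)$-closure of the scores such that $\tp(\psi_g\dot\phi_h)=\Cov_\nu(g,h)$ for all $h$. This is the efficient influence function \cite[Chapter~25]{vdV}. It is linear in $g$, and $\tp(\psi_g^2)=\VV(g)$.

Here is the main theorem.

\begin{theo}[Asymptotic normality and efficiency]\label{theo:main}
Let $\kappa+d/2<s\le1$. For every $g\in\HH_s$, $\VV(g)$ is finite and
\begin{equation}\label{eq:eff}
\sqrt n\,(\hn-\nu)(g)=\frac1{\sqrt n}\sum_{k=1}^n\psi_g(O_k)+o_{\mathbf P}(1)
\ \Longrightarrow\ \mathcal N\big(0,\VV(g)\big).
\end{equation}
Moreover, $\sqrt n(\hn-\nu)$ converges in distribution in the space $C(\HH_s)$ to a centred Gaussian process $\mathbb G$ with covariance $\tp(\psi_g\psi_{g'})$.
\end{theo}

In particular, for \emph{every} $\nu$ with $\kappa<1/2$, the process $\sqrt n(\widehat F_n-F)$ has a Gaussian limit in $L^1[0,1]$, and every moment of $\hn$ attains the Cram\'er--Rao bound. For $d=1$ the threshold on $s$ cannot be lowered.

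\begin{prop}\label{prop:sharp}
Let $\kappa<1/2$, and suppose that $\nu$ dominates a positive multiple of Lebesgue measure on some interval. If $s<\kappa+1/2$, then $\sqrt n\|\hn-\nu\|_s\to\infty$ in probability.
\end{prop}

For $\kappa\ge1/2$ and a general support we prove less. Define the information operator $I$ by
\[
Ih(a)=\sum_{m\ge1}\P(N=m)\,E_a\dot\phi_h(m,V_m),\qquad 0<a\le1 .
\]
Then $\Cov_\nu(Ih,h')=\tp(\dot\phi_h\dot\phi_{h'})$, so that $\psi_{Ih}=\dot\phi_h$ and $\VV(Ih)=\Sigma(h)$.

\begin{theo}\label{theo:range}
If $1/2\le\kappa\le1$, then \eqref{eq:eff} holds for $g=Ih$, for every Lipschitz function $h$.
\end{theo}

Lipschitz functions are dense in $L^2(\nu)$ and $\Sigma(h)\le\nu(h^2)$. So these $g$ are dense, for the seminorm $\VV^{1/2}$, among all functionals with a finite Cram\'er--Rao bound. We do not know whether \eqref{eq:eff} holds for all smooth $g$ when $\kappa+d/2\ge1$.

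\subsection{Examples}

We revisit the laws considered in \cite{FGL}.

\begin{exam}[Finite support]
Let $\nu=\sum_{i=1}^rp_i\delta_{a_i}$, with all $p_i>0$, $\E\log\rho_0<0$ and $\E\rho_0>1$.
\end{exam}

Here $\kappa<1$ and $d=0$, so Theorem~\ref{theo:main} applies for all $s\in(\kappa,1]$. Take disjoint open intervals $J_i\ni a_i$. The indicator of $J_i$ lies between two Lipschitz functions that agree with it at every atom, and $\psi_g$ depends only on the values of $g$ at the atoms. Hence
\[
\sqrt n\,\big(\hn(J_i)-p_i\big)_{i<r}\ \Longrightarrow\ \mathcal N(0,\Sigma^{-1}),
\]
where $\Sigma$ is the Fisher information matrix of the model with \emph{known} atoms. For $A=\{a_1,\dots,a_r\}$ this is the result of \cite{FGL} on their first example. For $A=[0,1]$, the estimator is told neither the atoms nor that $\nu$ is discrete, yet the limit is the same. This covers the Temkin law $p\delta_a+(1-p)\delta_{1-a}$ with $0<a<p<1/2$. There the Fisher information for $a$ is infinite, and the normality theorem of \cite{FGL} does not apply when $a$ is unknown.

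\begin{exam}[Beta laws]
Let $\nu$ be the Beta law with parameters $\beta<\alpha\le\beta+1$.
\end{exam}

Assumption~\ref{assu} holds with $\kappa=\alpha-\beta$. Theorem~\ref{theo:main} and Proposition~\ref{prop:sharp} apply if $\alpha-\beta<1/2$, and Theorem~\ref{theo:range} applies otherwise.

\section{Proofs}\label{sect:proofs}

Throughout, $n$ is large. We write $\en$ for an error that can be made $O(n^{-b})$, for any prescribed $b$, by enlarging the constants in $C$ and $\Lambda$.

\subsection{Proof of Proposition~\ref{prop:U}}\label{sect:U}

Under Assumption~\ref{assu}, the Kesten--Grincevi\v cius--Goldie theorem gives $\P(S<t)\asymp t^\kappa$ for $0<t\le1$. See \cite{Kes,Gol} for non-arithmetic $\log\rho_0$ and \cite{Gri,Kev} for the arithmetic case. By \eqref{eq:pi}, $\P(N\ge m)=\E(1-S)^{m-1}\asymp m^{-\kappa}$.

Any positive integer variable $U$ satisfies $1-\E(1-1/m)^U\asymp m^{-1}\sum_{k\le m}\P(U\ge k)$. Since tails are monotone, it follows that for $0<\gamma<1$,
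\begin{equation}\label{eq:taub}
\P(U\ge m)\asymp m^{-\gamma}\iff 1-\E(1-y)^U\asymp y^\gamma\quad(0<y\le1).
\end{equation}
By \eqref{eq:pi} again,
\[
f(y):=1-\E(1-y)^N=\E\,\frac{y}{S+(1-S)y}\asymp y^\kappa .
\]
The last expectation defines a complete Bernstein function on $(0,\infty)$. If $f_1,f_2$ are nonzero complete Bernstein functions and $0<\tau<1$, then $y/f_1(y)$ and $f_1^\tau f_2^{1-\tau}$ are complete Bernstein functions \cite[Chapter~7]{SSV}. With $\tau=(\theta-\kappa)/(1-\kappa)$, this applies to
\[
f_U(y)=(y/f(y))^\tau\asymp y^{\theta-\kappa},\qquad f_{N'}(y)=y^\tau f(y)^{1-\tau}\asymp y^\theta .
\]
Both vanish at $0$, equal $1$ at $1$, and have completely monotone derivatives. Hence $1-f_U(1-z)$ and $1-f_{N'}(1-z)$ are generating functions of positive integer variables $U$ and $N'$. Their tails are given by \eqref{eq:taub}. The identity $ff_U=f_{N'}$ reads $\E z^N+\E z^U-\E z^{N+U}=\E z^{N'}$, which is \eqref{eq:U}. \qed

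\subsection{Uniform deviation bounds}

For $o=(m,v)$, let $\ha=m/(m+v)$, which maximises $a\mapsto p_a(o)$, and let
\[
\dev(o,a)=\log\big(p_{\ha}(o)/p_a(o)\big).
\]
Define $\chi(a)\ge0$ by $a=1/\cosh^2\chi(a)$, and put $\hc=\chi(\ha)$. Note that $|a-a'|\le|\chi(a)-\chi(a')|$. Let $H(a,a')$ be the Euclidean distance between $(\sqrt a,\sqrt{1-a})$ and $(\sqrt{a'},\sqrt{1-a'})$. Then
\begin{gather}
P_a\big(\dev((m,V_m),a)>t\big)\le2e^{-t},\label{eq:E1}\\
\dev(o,a)\ge2m\log\cosh(\hc-\chi(a)),\label{eq:E2}\\
(m+v)H(\ha,a)^2\le\dev(o,a)\le C(1+y)(m+v)H(\ha,a)^2\quad\text{if }e^{-y}\le a\le1-e^{-y},\label{eq:E3}\\
(m+v)H(\ha,a)^2\le Cm|\hc-\chi(a)|^2\quad\text{if }|\hc-\chi(a)|\le1.\label{eq:E4}
\end{gather}
Indeed, $\dev(o,a)$ is $m$ times the divergence between the geometric laws with parameters $\ha$ and $a$. Thus \eqref{eq:E1} is Chernoff's bound, and \eqref{eq:E2} holds because the Hellinger affinity of these laws is $1/\cosh(\hc-\chi(a))$. It is also $m+v$ times the divergence between two Bernoulli laws, so \eqref{eq:E3} follows from
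\[
(\sqrt t-1)^2\le t\log t-t+1\le C(1+\log^+t)(\sqrt t-1)^2 .
\]
For \eqref{eq:E4}, use that $m+v=m\cosh^2\hc$ and that the curve $\chi\mapsto(1/\cosh\chi,\tanh\chi)$ has speed $1/\cosh\chi$.

Put $b_1=3/\kappa$. Call $o$ \emph{good} if $m+v\le n^{b_1}$ and $p_\nu(o)\ge n^{-b_1-3}p_{\ha}(o)$. The variables $N$ and $V_N+1$ have the same law, and $P(V_m=v)\le p_\nu(o)/p_{\ha}(o)$. So the other observations have $\tp$-mass $O(n^{-3})$, and by \eqref{eq:dom} all of $O_1,\dots,O_n$ are good whp. If $o$ is good and $\lambda\ge\nu/n$ is a probability measure, Bayes' formula gives
\begin{equation}\label{eq:post}
P_\lambda\big(\dev(o,\w)>t\mid o\big)\le n^{b_1+4}e^{-t}.
\end{equation}

For integers $j,l\ge0$, the \emph{box} $(j,l)$ is the set of observations with $4^j\le m<4^{j+1}$ and $l\le2^j\hc<l+1$. We call $j$ its level. A \emph{cell} is the set of good observations in a box, when this set is nonempty. The cells have $O(\log n)$ levels, and
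\begin{equation}\label{eq:count}
\begin{gathered}
\text{the values $\hc$ of good observations of level at least $j$}\\
\text{meet at most $\Lambda2^{dj}$ dyadic intervals of length $2^{-j}$.}
\end{gathered}
\end{equation}
For $d=1$ this holds because $\hc\le C\log n$. For $d<1$, a good $o$ satisfies $\dev(o,a)\le C\log n$ for some $a$ in the support of $\nu$, and then $|\hc-\chi(a)|\le\Lambda2^{-j}$ by \eqref{eq:E2}.

Consider a deterministic family of functions that vanish off the good observations. Call it \emph{small} if it is bounded by $n^C$ and, for each $b$, has an $n^{-b}$-net of cardinality at most $e^\Lambda$ in the uniform norm. Sums, products, Lipschitz images, and quotients with denominators at least $n^{-C}$ preserve smallness. So do restrictions to $n^C$ fixed sets, and unions of $n^C$ families with common constants.

\begin{lemm}\label{lem:dev}
\textup{(a)} The following two families of functions of a good observation $o$ are small:
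\begin{itemize}
\item $\1_{\mathsf c}(o)E_\lambda[r\mid o]$, where $\mathsf c$ is a cell, $\lambda\ge\nu/n$ is a probability measure and $|r|\le n$;
\item $\1_J(\hc)E_{\ha}\varphi(V_u)$, where $u\le m_n$, $4^i\le u<4^{i+1}$, $J$ is a dyadic interval of length $2^{-i}$ and $|\varphi|\le n$.
\end{itemize}
\textup{(b)} Whp, all members $F$ of a given small family satisfy
\[
|(\tp_n-\tp)F|\le\Lambda\Big(\sqrt{\tp(F^2)/n}+\|F\|_\infty/n\Big)+\en .
\]
\end{lemm}

\begin{proof}
(a) As for Gaussian mixtures \cite{GvdV}, we use polynomial approximation. Fix a box on which $m+v\le n^C$. We claim that for $o$ in this box and $a\in[0,1]$, the kernel $e^{-\dev(o,a)}$ is uniformly within $\en$ of a kernel of rank at most $\Lambda$.

As a function of $a$, the kernel is a polynomial of degree $m+v$ with values in $[0,1]$. By Markov's inequality for polynomials, its derivative is at most $2(m+v)^2$ in absolute value. So we may replace $a$ by the nearest point of $[n^{-b'},1-n^{-b'}]$, with $b'$ large. Within the box, $m+v$ varies by a bounded factor. Hence \eqref{eq:E3}, \eqref{eq:E4} and the triangle inequality for $H$ give
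\[
\dev(o,a)\le C\log n\,\big(1+\dev(o',a)\big)\qquad\text{for $o,o'$ in the box.}
\]
For each $a$, therefore, either $\dev(\cdot,a)>b\log n$ on the whole box, or $\dev(\cdot,a)\le C\log^2n$ on the whole box. In the first case replace the kernel by $0$. In the second, replace the exponential by its Taylor polynomial of degree $q=\lceil e^2C\log^2n\rceil$, with error at most $e^{-q}$. Since
\[
\dev(o,a)=\log p_{\ha}(o)-m\log a-v\log(1-a)
\]
has rank at most $3$, the new kernel has rank at most $(q+1)^3$. This proves the claim.

It follows that on a cell, the functions $p_\lambda/p_{\ha}$, for signed $\lambda$ of total variation at most $n$, lie within $\en$ of a linear space of dimension $\Lambda$. They form a small family by the volume bound for nets. Taking quotients gives the first family. For the second, write
\[
E_a\varphi(V_u)=\sum_v\varphi(v)c_ve^{-\dev((u,v),a)},\qquad0\le c_v\le1 .
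\]
By \eqref{eq:E1} and \eqref{eq:E2}, for $\chi(a)\in J$ and $a\ge n^{-b_1}$, the sum can be restricted, with error $\en$, to $O(\log n)$ boxes on which $u+v\le n^C$. The claim then applies in the variable $a$.

(b) Let an immigrant arrive in every generation $k\in\mathbb Z$, which gives a stationary version $Z^*$ of $Z$. Given the environment, the families of different immigrants are independent. A family survives $t$ generations with probability at most
\[
\E\min(1,\rho_1\cdots\rho_t)\le(\E\rho_0^{\kappa/2})^t,
\]
and $\E\rho_0^{\kappa/2}<1$. Define $O_k'$ like $O_k$, counting only the families founded in the last $q=\lceil C\log n\rceil$ generations. Then whp $O_k'=O_k$ for all $q<k\le n$, and the law of $O_k'$ is within $n^{-2}$ of $\tp$ in total variation. Along each progression of step $q+2$, the $O_k'$ are i.i.d. Apply Bernstein's inequality to each progression and take a union bound over the net. The first $q$ terms contribute $O(q\|F\|_\infty/n)$.
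\end{proof}

The same survival bound shows that $Z_k=Z_k^*$ for all large $k$, almost surely. Any $\psi$ in the closure of the scores satisfies $E_\nu\psi(m,V_m)=0$ for each $m$, so the $\psi(O_k)$ are martingale differences. By \eqref{eq:dom} and the central limit theorem for stationary ergodic martingale differences,
\begin{equation}\label{eq:clt}
\mathbf E(\sqrt n\,\tp_n\psi)^2\le C\,\tp(\psi^2),\qquad\sqrt n\,\tp_n\psi\Longrightarrow\mathcal N(0,\tp(\psi^2)).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:KL}}\label{sect:KL}

Differentiating $\ell_n$ along the segment from $\hn$ to a probability measure $\lambda$ on $A$ gives the usual condition $\tp_n(p_\lambda/p_{\hn})\le1$ \cite{Lin}. Hence
\begin{equation}\label{eq:kkt}
\tp_n(p_\lambda/p_\mu)\le1+2/n .
\end{equation}
Let $\Phi(t)=2\log\frac{1+t}2$, a standard transform in likelihood theory \cite{vdGbook}. We have $\Phi(t)\le t-1$ and, for $0<t\le n$,
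\[
\Phi(t)-\log t\ge\Big(\frac{t-1}{t+1}\Big)^2\ge\frac{\Phi(t)^2}{\Lambda_0},\qquad\Lambda_0=C\log^2n .
\]
So if $0\le r\le n$, $\mu(r)=1$ and $Y(o)=\Phi(E_\mu[r\mid o])$, then \eqref{eq:kkt} with $\lambda=r\mu$ yields
\begin{equation}\label{eq:basic}
\tp\big(\log E_\mu[r\mid\cdot\,]\big)+\tp(Y^2)/\Lambda_0\le(\tp-\tp_n)Y+2/n .
\end{equation}
Note that $|Y|\le\Lambda$ and that $m_n^{d/2}/n=m_n^{-\kappa}$.

\medskip\noindent\emph{Step 1: the case $\theta=\kappa$.}
Take $r=\dd\nu/\dd\mu$. The first term of \eqref{eq:basic} is then $\E D_N$. By \eqref{eq:count}, at most $\Lambda m_n^{d/2}$ cells have $4^j\le m_n$. The observations outside these cells have $\tp$-mass $O(m_n^{-\kappa})$, and by \eqref{eq:dom} their $\tp_n$-mass is at most $\Lambda m_n^{-\kappa}$ whp. Applying Lemma~\ref{lem:dev} on each cell, and then the Cauchy--Schwarz inequality, we get
\[
(\tp-\tp_n)Y\le\Lambda\Big(\sqrt{m_n^{-\kappa}\tp(Y^2)}+m_n^{-\kappa}\Big).
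\]
The term in $\tp(Y^2)$ is absorbed by the left side of \eqref{eq:basic}, so whp
\begin{equation}\label{eq:global}
\E D_N\le\Lambda m_n^{-\kappa}.
\end{equation}
As $D_m\P(N\ge m)\le\E D_N$, this settles the case $\theta=\kappa$.

\medskip\noindent\emph{Step 2: the gain from one EM step.}
Fix $u\le m_n$, and set
\[
\zeta=(p_\nu/p_\mu)(u,V_u),\qquad r(a)=E_a\zeta .
\]
Then $0\le r\le n$ and $\mu(r)=1$. The measure $r\mu$ is the EM update \cite{Lai} of $\mu$, computed with the true law of a sample of size $u$. Let $z=(\xi_1,\dots,\xi_m)$ and $z'=(\xi_{m+1},\dots,\xi_{m+u})$. By Jensen's inequality,
\[
\log E_\mu[r(\w)\mid z]=\log\sum_{z'}Q(z'\mid z)\frac{P(z')}{Q(z')}
\ge\sum_{z'}P(z'\mid z)\log\frac{Q(z'\mid z)\,P(z')}{P(z'\mid z)\,Q(z')} .
\]
By exchangeability and the chain rule, the $P$-mean of the right side is $D_u-(D_{m+u}-D_m)$. Hence
\begin{equation}\label{eq:gain}
\tp\big(\log E_\mu[r\mid\cdot\,]\big)\ge\Gamma(u):=\E[D_N+D_u-D_{N+u}].
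\end{equation}

\medskip\noindent\emph{Step 3: smoothness of the update.}
Let $4^i\le u<4^{i+1}$. For the cell $\mathsf c$ in the box $(j,l)$, put
\[
b_{\mathsf c}=2^{i-j}+(l+1)^{-1}.
\]
Call the cell and its observations \emph{fine} if $b_{\mathsf c}\le(\log n)^{-2}$, and \emph{coarse} otherwise. Let $\varphi$ be a function of $V_u$ with $|\varphi|\le n$, and put $\bar\varphi(a)=E_a\varphi$. We claim that for $o$ in a fine cell $\mathsf c$ and $\lambda\in\{\mu,\nu\}$,
\begin{equation}\label{eq:smooth}
\big|E_\lambda[\bar\varphi\mid o]-\bar\varphi(\ha)\big|\le\beta_{\mathsf c}E_{\ha}|\varphi|+\en,
\qquad\beta_{\mathsf c}=C(\log n)^{3/2}b_{\mathsf c}=o(1).
\end{equation}

In the parameter $\chi$, the score of $V_u$ is
\begin{equation}\label{eq:score}
\frac{2(V_u-u\sinh^2\chi)}{\sinh\chi\cosh\chi},
\end{equation}
which has variance $4u$. A geometric variable with mean $\rho=\sinh^2\chi$ has centred log-Laplace transform at most $Ct^2\rho(1+\rho)$ for $|t|\le1/(4+4\rho)$. So the $L^q$ norm of \eqref{eq:score} is at most $Cq(\sqrt u+\coth\chi)$. H\"older's inequality with $q=\log n$ gives, for any fixed $b$,
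\[
\Big|\frac{\dd}{\dd\chi}E_a\varphi\Big|+\Big|\frac{\dd}{\dd\chi}E_a|\varphi|\Big|
\le C\log n\,\Big(\sqrt u+\frac1\chi\Big)\big(E_a|\varphi|+n^{-b}\big).
\]
In a fine cell, $2^j\ge\log^2n$ and $l+1\ge\log^2n$. By \eqref{eq:post} and \eqref{eq:E2}, the posterior gives mass $1-\en$ to the interval $|\chi-\hc|\le C2^{-j}\sqrt{\log n}$. On that interval $\chi\ge(l+1)2^{-j-1}$, so the integral of $C\log n\,(\sqrt u+1/\chi)$ over it is at most $C(\log n)^{3/2}b_{\mathsf c}$. Gronwall's lemma now gives \eqref{eq:smooth}.

Put $k(a)=E_a(1-\zeta)_+$, and define
\[
Y^0(o)=\Phi(r(\ha)),\qquad W(o)=|Y(o)|+\1_{m\ge u}E_\nu[k\mid o].
\]
We have $E_a|\zeta-1|=r(a)-1+2k(a)\le1+r(a)$. Apply \eqref{eq:smooth} with $\varphi=\zeta-1$ and $\lambda=\mu$. Since $\Phi'(t)=2/(1+t)$ and $|t-1|/(1+t)\le|\Phi(t)|$, we obtain
\[
|Y-Y^0|\le C\beta_{\mathsf c}\big(|Y^0|+k(\ha)\big)+\en .
\]
With $\varphi=(1-\zeta)_+$ and $\lambda=\nu$, \eqref{eq:smooth} gives $k(\ha)\le2E_\nu[k\mid o]+\en$. As $\beta_{\mathsf c}=o(1)$, on every fine cell
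\begin{equation}\label{eq:Y}
|Y^0|\le CW+\en,\qquad|Y-Y^0|\le\Lambda b_{\mathsf c}W+\en .
\end{equation}
Furthermore $\nu(k^2)\le P(1-\zeta)_+^2\le4Q(1-\sqrt\zeta)^2\le4D_u$. Thus
\begin{equation}\label{eq:W}
W\le\Lambda,\qquad\tp(W^2)\le2\tp(Y^2)+Cu^{-\kappa}D_u .
\end{equation}

\medskip\noindent\emph{Step 4: the sampling error.}
On the good observations, $Y$ is the sum of the following pieces, to each of which we attach a weight:
\begin{itemize}
\item $Y\1_{\mathsf c}$ for each coarse cell, with weight $1$;
\item $(Y-Y^0)\1_{\mathsf c}$ for each fine cell, with weight $b_{\mathsf c}$;
\item $Y^0\1\{o\text{ fine},\ \hc\in J\}$ for each dyadic $J$ of length $2^{-i}$ for which this set is nonempty, with weight $1$.
\end{itemize}
The weights add up to at most $\Lambda u^{d/2}$. Indeed, a coarse cell has $2^j\le2^{i+1}\log^2n$ or $l\le2\log^2n$, so by \eqref{eq:count} there are at most $\Lambda2^{di}$ pieces of the first and third kinds. The fine cells of level $j>i$ have total weight at most $\Lambda2^{dj}2^{i-j}+C\log n\le\Lambda2^{di}$, and there are $O(\log n)$ levels.

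As $u$ and $\mu$ vary, the pieces stay in one small family. By \eqref{eq:Y}, each is bounded by $\Lambda W$ times its weight, plus $\en$. Each observation lies in the support of at most two pieces. By Lemma~\ref{lem:dev} and the Cauchy--Schwarz inequality, whp for all $u\le m_n$,
\[
(\tp-\tp_n)Y\le\Lambda\sqrt{u^{d/2}\tp(W^2)/n}+\Lambda u^{d/2}/n
\le\frac{\tp(W^2)}{2\Lambda_0}+\Lambda u^{d/2}/n .
\]
Combining this with \eqref{eq:basic}, \eqref{eq:gain} and \eqref{eq:W}, we find
\begin{equation}\label{eq:Gamma}
\Gamma(u)\le\frac C{\Lambda_0}u^{-\kappa}D_u+\Lambda\frac{(u\wedge m_n)^{d/2}}n .
\end{equation}
This also holds for $u>m_n$, by \eqref{eq:global} and $\Gamma(u)\le\E D_N$.

\medskip\noindent\emph{Step 5: averaging over $u$.}
Let $\theta>\kappa$ and $\mathcal D=\sum_{m\ge1}m^{-\theta}(D_m-D_{m-1})$, which is finite. Proposition~\ref{prop:U} gives
\[
\E\Gamma(U)=\E D_{N'}\ge c\mathcal D,\qquad\E[U^{-\kappa}D_U]\le C\mathcal D,\qquad
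\E(U\wedge m_n)^{d/2}\le\Lambda m_n^{d/2+\kappa-\theta}.
\]
The last bound uses $\theta-\kappa\le d/2$. Since $\Lambda_0\to\infty$, \eqref{eq:Gamma} yields $\mathcal D\le\Lambda m_n^{-\theta}$. Finally, $D_m\le m^\theta\mathcal D$. \qed

\subsection{Proof of Theorem~\ref{theo:cons}}

Fix $\theta$ as in Proposition~\ref{prop:KL}, and put $\eta=m_n^{-\theta/2}\ge n^{-1/2}$. For a bounded function $f$ on $(0,1]$, define
\begin{gather*}
[f]_s=\|f\|_\infty+\sup_{a\ne a'}\frac{|f(a)-f(a')|}{|\chi(a)-\chi(a')|^s},\\
M_mf=E_\nu[f(\w)\mid\FF_m],\qquad\Delta_mf=E_\mu[f(\w)\mid\FF_m]-M_mf .
\end{gather*}
Every $g\in\HH_s$ has $[g]_s\le2$. The next lemma bounds a difference of posterior means by divergences between marginal laws, in the spirit of \cite{JZ}.

\begin{lemm}\label{lem:post}
Let $\theta\le s\le1$. Whp, for all $f$ with $[f]_s\le1$ and all $m\ge0$,
\begin{align}
\|\Delta_mf\|_{L^2(P)}&\le\Lambda(1+m)^{-(s-\theta)/2}\eta+1/n,\label{eq:D1}\\
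|(Q-P)\Delta_mf|&\le\Lambda m^\theta\eta^2.\label{eq:D2}
\end{align}
\end{lemm}

\begin{proof}
Let $\ha_j$ be the value of $\ha$ at $(4^j,V_{4^j})$. Put $\Xi_0=f(\ha_0)$. For $1\le j\le C\log n$, let $\Xi_j$ be $f(\ha_j)-f(\ha_{j-1})$ truncated at $\pm\Lambda2^{-js}$. By \eqref{eq:E1} and \eqref{eq:E2},
\[
\sup_aE_a\Big(f(a)-\sum_j\Xi_j\Big)^2\le\en .
\]
Since $P\le nQ$, replacing $f(\w)$ by $\sum_j\Xi_j$ changes $\Delta_mf$ by $\en$ in $L^2(P)$. The terms with $4^j\le m$ are $\FF_m$-measurable and contribute nothing. For the others, Pinsker's inequality for the conditional laws given $\FF_m$, together with the chain rule, gives
\[
\big\|E_\mu[\Xi_j\mid\FF_m]-E_\nu[\Xi_j\mid\FF_m]\big\|_{L^2(P)}\le\|\Xi_j\|_\infty\sqrt{2D_{4^j}}\le\Lambda2^{-j(s-\theta)}\eta .
\]
Summing over $j$ proves \eqref{eq:D1}.

Use $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$, and bound the squared Hellinger distance by the divergence. For every bounded $\FF_m$-measurable $\Xi$, this gives
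\begin{equation}\label{eq:hell}
|(Q-P)\Xi|\le2\sqrt{D_m}\,\|\Xi\|_{L^2(P)}+D_m\|\Xi\|_\infty .
\end{equation}
Taking $\Xi=\Delta_mf$ proves \eqref{eq:D2}.
\end{proof}

We have $\Delta_0f=(\mu-\nu)(f)$ and $|(\mu-\hn)(f)|\le2\|f\|_\infty/n$. So \eqref{eq:D1} gives $\|\hn-\nu\|_1\le\Lambda n^{-\theta/(2\kappa+d)}$ whp. Take $\theta=\kappa+d/2$ if this is less than $1$, take $\theta=1$ if $\kappa=1$, and take $\theta$ close to $1$ otherwise. \qed

\subsection{The likelihood equation}

We use the likelihood equations along tilts of the estimator, as in \cite[Section~25.12]{vdV}. Put $K_mf(a)=E_a(M_mf)$ and
\[
I_L=\E K_{N\wedge L}-K_0,\qquad1\le L\le\infty,
\]
so that $I_\infty=I$. From the definitions, and from the variance of \eqref{eq:score},
\begin{equation}\label{eq:K}
(\mu-\nu)(f-K_mf)=Q\Delta_mf,\qquad[K_mf]_1\le(1+2\sqrt m)\|f\|_\infty .
\end{equation}

\begin{lemm}\label{lem:eq}
Whp, uniformly in $[h]_1\le1$ and $L\le\infty$,
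\[
(\mu-\nu)(I_Lh)-\tp_n\dot\phi_h=\E\big[P\Delta_Nh-Q\Delta_{N\wedge L}h\big]+O\big(\Lambda\sqrt{\eta/n}\big).
\]
\end{lemm}

\begin{proof}
Apply \eqref{eq:kkt} to $\lambda=(1\pm(h-\mu(h))/2)\mu$. This gives $\tp_nE_\mu[h\mid\cdot\,]=\mu(h)+O(1/n)$. With $F(o)=E_\mu[h\mid o]-E_\nu[h\mid o]$, it reads
\[
\tp_n\dot\phi_h=(\mu-\nu)(h)-\tp_nF+O(1/n).
\]
By \eqref{eq:K}, $(\mu-\nu)(I_Lh)=(\mu-\nu)(h)-\E[Q\Delta_{N\wedge L}h]$. Also $\tp F=\E[P\Delta_Nh]$. It remains to bound $(\tp_n-\tp)F$.

On cells of level $j$, $|F|\le\Lambda2^{-j}$ by \eqref{eq:post} and \eqref{eq:E2}. By \eqref{eq:D1}, $\tp(F^2)\le\Lambda\eta^2$. So the integral of $F^2$ over all cells of level $j$ is at most $\Lambda\min(\eta^2,4^{-j})\le\Lambda\eta2^{-j}$. There are at most $\Lambda2^j$ such cells. By Lemma~\ref{lem:dev} and the Cauchy--Schwarz inequality, each level contributes at most $\Lambda(\sqrt{\eta/n}+1/n)$.
\end{proof}

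\subsection{Inversion of the information operator}

This section involves no data. Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\nu)$. For real $t$, define the seminorm
\[
|f|_t^2=\sum_{m\ge1}m^t\,P(M_mf-M_{m-1}f)^2,
\]
and let $\langle\cdot,\cdot\rangle_t$ be the associated bilinear form. Since $M_mf\to f(\w)$ in $L^2(P)$ and $\P(N\ge m)\asymp m^{-\kappa}$,
\begin{equation}\label{eq:dual}
|\Cov_\nu(f,f')|\le|f|_t|f'|_{-t},\qquad\Sigma(h)\asymp|h|_{-\kappa}^2,\qquad\VV(g)\le C|g|_\kappa^2 .
\end{equation}
By \eqref{eq:E1} and \eqref{eq:E2}, at the observation $(m,V_m)$,
\begin{equation}\label{eq:mse}
E_a\min(1,|\hc-\chi(a)|^2)\le C/m .
\end{equation}
Thus $P\Var(f(\w)\mid\FF_m)\le P(f(\w)-f(\ha))^2\le Cm^{-s}[f]_s^2$, and so
\begin{equation}\label{eq:embed}
|f|_t\le C[f]_s\qquad\text{for }t<s\le1 .
\end{equation}

For a bounded sequence $w$, let $K[w]=\sum_{m\ge1}w_m(K_m-K_{m-1})$. This is a self-adjoint operator on $L^2(\nu)$ whose values are centred. For example, $I_L=K[\P(N\ge m)\1_{m\le L}]$.

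\begin{lemm}\label{lem:mult}
For $|t|<1$ and real $\alpha$, we have $|K[w]f|_t\le C\sup_m(m^\alpha|w_m|)\,|f|_{t-2\alpha}$.
\end{lemm}

\begin{proof}
In $L^2(P)$, let $\mathcal E_j=L^2(\FF_{4^j})\ominus L^2(\FF_{4^{j-1}})$, with $\FF_{1/4}$ trivial. Let $\Pi_j$ be the projection on $\mathcal E_j$. Then $|f|_t^2\asymp\sum_j4^{tj}\|\Pi_jf(\w)\|^2$. For $\Xi\in\mathcal E_i$ and $\Xi'\in\mathcal E_j$ we claim that
\[
\big|E_\nu\big[E_\nu(\Xi\mid\w)\,\Xi'\big]\big|\le2^{1-|i-j|}\|\Xi\|\,\|\Xi'\| .
\]
The left side is symmetric in $\Xi,\Xi'$, and the case $i=j$ is clear, so let $i<j$. Cut the first $4^{j-1}$ variables $\xi$ into $4^{j-1-i}$ blocks, and average the corresponding copies of $\Xi$. This average is orthogonal to $\Xi'$. By conditional independence, it is within $2^{1+i-j}\|\Xi\|$ of $E_\nu(\Xi\mid\w)$. This proves the claim.

Now $K[w]f=\sum_iE_\nu(\Xi_i\mid\w)$, where
\[
\Xi_i=\sum_{4^{i-1}<m\le4^i}w_m(M_mf-M_{m-1}f)\in\mathcal E_i .
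\]
If $|w_m|\le m^{-\alpha}$, the claim gives
\[
2^{tj}\|\Pi_jK[w]f(\w)\|\le C\sum_i2^{-|i-j|+t(j-i)}\,2^{(t-2\alpha)i}\|\Pi_if(\w)\| .
\]
Young's convolution inequality completes the proof.
\end{proof}

To use Lemma~\ref{lem:eq}, we need an approximate solution of $Ih=g$ with a controlled Lipschitz norm.

\begin{lemm}\label{lem:inv}
Let $\kappa<\theta<1$. For every $g$ with $[g]_1\le1$ and every integer $k\ge1$, there is a function $h$ such that
\[
[h]_1\le e^{Ck^2},\qquad|g-I_Lh|_\theta\le Ce^{-ck}\quad\text{for all }e^{Ck}\le L\le\infty .
\]
\end{lemm}

\begin{proof}
Take $U$ and $N'$ from Proposition~\ref{prop:U}. Put
\[
B_L=\E K_{U\wedge L}-K_0=K[\P(U\ge m)\1_{m\le L}],\qquad B=B_\infty .
\]
We first prove the linear counterpart of \eqref{eq:gain}. Let $\nu(\varphi)=0$. Let $\Xi$ and $\Xi'$ be the conditional means of $\varphi(\w)$ given $(\xi_1,\dots,\xi_m)$ and given $(\xi_{m+1},\dots,\xi_{m+u})$. Since $\Xi+\Xi'$ is $\FF_{m+u}$-measurable,
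\begin{align*}
\|M_{m+u}\varphi\|^2&\ge2E_\nu[\varphi(\w)(\Xi+\Xi')]-\|\Xi+\Xi'\|^2\\
&=\|M_m\varphi\|^2+\|M_u\varphi\|^2-2\langle K_m\varphi,K_u\varphi\rangle .
\end{align*}
Average over $(m,u)=(N,U)$ and use \eqref{eq:U}. This gives
\begin{equation}\label{eq:coer}
2\langle\varphi,IB\varphi\rangle=2\langle I\varphi,B\varphi\rangle\ge\E\|M_{N'}\varphi\|^2\ge c|\varphi|_{-\theta}^2 .
\end{equation}

We now run a preconditioned Richardson iteration. Fix $\sigma\in(\theta,1)$ and a finite $L$. Put
\[
R=K[m^\theta\1_{m\le L}],\qquad G=I_LB_LR,\qquad\epsilon=L^{-(\sigma-\theta)/2}.
\]
For $t\in\{\theta,\sigma\}$, the numbers $t$, $t-2\kappa$ and $t-2\theta$ lie in $(-1,1)$. Lemma~\ref{lem:mult} therefore gives, uniformly in $L$,
\begin{equation}\label{eq:maps}
|Rf|_{t-2\theta}+|B_LRf|_{t-2\kappa}+|BRf|_{t-2\kappa}+|Gf|_t\le C|f|_t .
\end{equation}
For $L\le L'\le\infty$, it also gives
\begin{equation}\label{eq:trunc}
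|(I_{L'}-I_L)f|_\theta\le C\epsilon|f|_{\sigma-2\kappa},\qquad
|(B-B_L)f|_{\theta-2\kappa}\le C\epsilon|f|_{\sigma-2\theta}.
\end{equation}

Let $|f|_\sigma<\infty$, $\varphi=Rf$ and $\delta=\epsilon|f|_\sigma$. The terms $m\le L$ of $\langle f,f'\rangle_\theta$ add up to $\langle\varphi,f'\rangle$. Hence
\[
|\langle f,f'\rangle_\theta-\langle\varphi,f'\rangle|\le\delta|f'|_\theta .
\]
With $f'=f$ and \eqref{eq:dual}, this gives $|\varphi|_{-\theta}\ge|f|_\theta-\delta$. By \eqref{eq:maps} and \eqref{eq:trunc}, $|IB\varphi-Gf|_\theta\le C\delta$ and $|\varphi|_{-\theta}\le C|f|_\theta$. Taking $f'=Gf$ and using \eqref{eq:coer}, we get
\[
\langle f,Gf\rangle_\theta\ge\langle\varphi,IB\varphi\rangle-C\delta|f|_\theta\ge c|f|_\theta^2-C\delta^2 .
\]
Expanding the square, we find $\tau>0$ and $q<1$, independent of $L$, such that
\[
|f-\tau Gf|_\theta\le q|f|_\theta+C\epsilon|f|_\sigma .
\]

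Set $f_0=g$, $f_{i+1}=f_i-\tau Gf_i$ and $h=\tau\sum_{i<k}B_LRf_i$. Then $g-I_Lh=f_k$. By \eqref{eq:embed} and \eqref{eq:maps}, $|f_i|_\sigma\le C^{i+1}$ and $|h|_{\sigma-2\kappa}\le C^k$. With \eqref{eq:trunc}, we obtain
\[
|g-I_{L'}h|_\theta\le Cq^k+C^k\epsilon\qquad\text{for all }L'\ge L .
\]
Choose $L=\lceil e^{C'k}\rceil$ with $C'$ large, so that the right side is at most $Ce^{-ck}$.

Each of $I_L,B_L,R$ has norm at most $2L^2$ on bounded functions, so $\|f_i\|_\infty\le(CL^6)^i$. By \eqref{eq:K}, $[B_Lf]_1\le C\sqrt L\|f\|_\infty$. Hence $[h]_1\le e^{Ck^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

Increasing $d$ slightly if necessary, we assume $d>0$. Take $\theta=\kappa+d/2$. Then $\kappa<\theta<s\le1$ and $\eta=n^{-1/2}$. Finiteness of $\VV(g)$ follows from \eqref{eq:dual} and \eqref{eq:embed}. It suffices to prove the theorem with $\mu$ in place of $\hn$.

\medskip\noindent\emph{Step 1: Lipschitz functions.}
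Let $k=\lceil\beta\log\log n\rceil$, where the constant $\beta$ will be chosen later. For $[g]_1\le1$, take $h$ from Lemma~\ref{lem:inv}. Then $[h]_1\le n^{o(1)}$. Let $L=\lfloor n^{(1-\theta)/8}\rfloor$. Lemmas~\ref{lem:post} and~\ref{lem:eq} give, whp and uniformly in $g$,
\[
|(\mu-\nu)(I_Lh)-\tp_n\dot\phi_h|\le n^{o(1)}\big(L^{-(1-\theta)/2}n^{-1/2}+L/n+n^{-3/4}\big)\le n^{-1/2-c}.
\]
The residual $f=g-I_Lh$ satisfies
\[
|f|_\theta\le Ce^{-ck},\qquad\|f\|_\infty\le n^{o(1)},\qquad[f]_1\le n^{o(1)}\sqrt L,
\]
the last by \eqref{eq:K}. Let $m\asymp n^{1/4}$ be a power of $4$. By \eqref{eq:K} and Lemma~\ref{lem:post},
\[
|(\mu-\nu)(f-K_mf)|\le n^{o(1)}\sqrt L\,\big(m^{-(1-\theta)/2}n^{-1/2}+m/n\big)\le n^{-1/2-c}.
\]
Next, $(\mu-\nu)(K_mf)=\sum_{4^j\le m}(Q-P)\Pi_jf(\w)$. Apply \eqref{eq:hell} to each term, with $D_{4^j}\le\Lambda4^{\theta j}/n$. This gives
\[
|(\mu-\nu)(K_mf)|\le\Lambda n^{-1/2}|f|_\theta+\Lambda\|f\|_\infty m/n .
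\]
Altogether, whp and uniformly in $[g]_1\le1$,
\begin{equation}\label{eq:lin}
\sqrt n\,|(\mu-\nu)(g)-\tp_n\dot\phi_h|\le\Lambda e^{-ck}+n^{-c},
\end{equation}
where $\Lambda$ and $c$ do not depend on $\beta$. Also $\psi_g-\dot\phi_h=\psi_{g-Ih}$, and $h$ is deterministic. So \eqref{eq:clt} and \eqref{eq:dual} give
\begin{equation}\label{eq:lin2}
\sqrt n\,\mathbf E|\tp_n(\psi_g-\dot\phi_h)|\le C|g-Ih|_\kappa\le Ce^{-ck}.
\end{equation}

\medskip\noindent\emph{Step 2: the H\"older ball.}
Let $e_{jl}$, $0\le l<2^j$, be the tent function of height $1$ on $[l2^{-j},(l+1)2^{-j}]$. The piecewise linear interpolant of $g\in\HH_s$ at mesh $2^{-i}$ has the Faber--Schauder expansion
\[
g^{(i)}(a)=g(0)(1-a)+g(1)a+\sum_{j<i}\sum_lg_{jl}e_{jl}(a),\qquad|g_{jl}|\le2^{-js}.
\]
The difference $g-g^{(i)}$ is bounded by $2^{-is}$ and has a bounded $s$-H\"older constant. So $[g-g^{(i)}]_\theta\le C2^{-i(s-\theta)}$. Apply \eqref{eq:D1} with $m=0$ and H\"older exponent $\theta$. If $2^{i_n}$ is of the order of a large enough power of $\log n$, we get
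\[
\sup_{g\in\HH_s}\sqrt n\,|(\mu-\nu)(g-g^{(i_n)})|=o_{\mathbf P}(1).
\]
The expansion of $g^{(i_n)}$ involves at most $\Lambda$ basis functions, each with $[\,\cdot\,]_1\le\Lambda$. Apply \eqref{eq:lin} and \eqref{eq:lin2} to each of them, and choose $\beta$ large. We obtain
\begin{equation}\label{eq:unif}
\sup_{g\in\HH_s}\sqrt n\,\big|(\mu-\nu)(g)-\tp_n\psi_{g^{(i_n)}}\big|=o_{\mathbf P}(1).
\end{equation}
By \eqref{eq:dual} and \eqref{eq:embed}, $\VV(g-g^{(i)})\to0$ as $i\to\infty$. With \eqref{eq:clt}, this proves \eqref{eq:eff}.

\medskip\noindent\emph{Step 3: convergence of the process.}
We have $\sum_l(e_{jl}(a)-e_{jl}(a'))^2\le C\min(1,4^j|a-a'|^2)$. By \eqref{eq:mse},
\[
\sum_lP\Var(e_{jl}(\w)\mid\FF_m)\le C\min(1,4^j/m).
\]
Since $\kappa<1$, it follows that $\sum_l|e_{jl}|_\kappa^2\le C4^{\kappa j}$. At most $C2^{dj}$ terms of this sum are nonzero, so $\sum_l\VV(e_{jl})^{1/2}\le C2^{\theta j}$. By \eqref{eq:clt}, for $i<i_n$,
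\[
\mathbf E\sup_{g\in\HH_s}\sqrt n\,\big|\tp_n(\psi_{g^{(i_n)}}-\psi_{g^{(i)}})\big|\le C\sum_{j\ge i}2^{-j(s-\theta)} .
\]
The right side tends to $0$ as $i\to\infty$, uniformly in $n$. The same estimate shows that the finite-dimensional Gaussian processes $g\mapsto\mathbb G(g^{(i)})$ converge in $C(\HH_s)$, and their limit is a version of $\mathbb G$. For fixed $i$, the process $g\mapsto\sqrt n\,\tp_n\psi_{g^{(i)}}$ converges in distribution to $g\mapsto\mathbb G(g^{(i)})$, by \eqref{eq:clt} and linearity. Together with \eqref{eq:unif}, this proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

For Lipschitz $g$, take $h=K[m^\kappa\1_{m\le L}]g$. Then $\Cov_\nu(g,h)\to|g|_\kappa^2$ as $L\to\infty$. By \eqref{eq:dual} and Lemma~\ref{lem:mult}, $\Sigma(h)\le C|g|_\kappa^2$. Thus, for every $j$,
\[
\VV(g)\ge c|g|_\kappa^2\ge c\,4^{\kappa j}P\Var(g(\w)\mid\FF_{4^j}).
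\]
Consider the tents $e_{jl}$ supported in a fixed compact subinterval of $(0,1)$ on which $\dd\nu\ge c\,\dd a$. For large $j$ there are at least $c2^j$ of them. Pair each $a$ in the first quarter of the support of $e_{jl}$ with $a'=a+2^{-j-2}$. Then $e_{jl}(a')-e_{jl}(a)=1/2$, while the affinity of $P_a$ and $P_{a'}$ on $\FF_{4^j}$ is
\[
\cosh(\chi(a)-\chi(a'))^{-4^j}\ge c .
\]
So the quadratic risks at $a$ and $a'$ of any $\FF_{4^j}$-measurable estimator of $e_{jl}$ add up to at least $c$. Integrating over $a$ gives $\VV(e_{jl})\ge c\,2^{(2\kappa-1)j}$.

For every choice of signs, $c2^{-js}\sum_l\pm e_{jl}$ belongs to $\HH_s$. By Theorem~\ref{theo:main} for $\HH_1$, with $j$ fixed,
\[
\sqrt n\|\hn-\nu\|_s\ge c2^{-js}\sum_l\sqrt n\,|(\hn-\nu)(e_{jl})|\ \Longrightarrow\ c2^{-js}\sum_l|\mathbb G(e_{jl})| .
\]
Each $|\mathbb G(e_{jl})|$ is less than $\epsilon2^{(\kappa-1/2)j}$ with probability at most $C\epsilon$. By Markov's inequality, with probability at least $1-2C\epsilon$, at least half of them exceed this value. The limit is then at least $c\epsilon2^{(\kappa+1/2-s)j}$. Let $j\to\infty$, and then $\epsilon\to0$. \qed

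\subsection{Proof of Theorem~\ref{theo:range}}

Take $d=1$ and $[h]_1\le1$. By Lemma~\ref{lem:eq} with $L=\infty$ and by \eqref{eq:clt}, it suffices to show that
\begin{equation}\label{eq:goal}
\E|(Q-P)\Delta_Nh|=o_{\mathbf P}(n^{-1/2}).
\end{equation}
If $\kappa>1/2$, take $\theta=\kappa$. By \eqref{eq:D2}, the left side is whp at most
\[
\E\min(4,\Lambda N^\kappa\eta^2)\le\Lambda\eta^2=\Lambda n^{-2\kappa/(2\kappa+1)},
\]
which proves \eqref{eq:goal}.

If $\kappa=1/2$, take $\theta=3/4$, so that $\eta=n^{-3/8}$. By \eqref{eq:D2}, the values $N\le n^{7/8}$ contribute at most $\Lambda n^{-3/4}n^{7/32}=\Lambda n^{-17/32}$. The other values have probability $O(n^{-7/16})$. We have $|P\Delta_mh|\le\Lambda\eta$ and $Q\Delta_mh=Q(h(\w)-M_mh)$. So it is enough to prove that whp
\begin{equation}\label{eq:half}
Q|h(\w)-M_mh|\le\Lambda n^{-1/8}\qquad\text{for all }m>n^{7/8}.
\end{equation}

Put $t=n^{-1/4}$ and $y=n^{1/4}$. Cut the $\chi$-axis into intervals of length $t$. Call an interval \emph{rich} if its points with $e^{-y}\le a\le1-e^{-y}$ have $\nu$-mass at least $1/n$. Let $\mathcal R$ be the union of the rich intervals. By Assumption~\ref{assu} and Markov's inequality,
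\[
\nu(\chi\notin\mathcal R)\le C/y+\nu(\chi>C\log n)+\Lambda/(tn)\le Cn^{-1/4}.
\]
Apply \eqref{eq:D1} with $m=0$ to the function $\min(1,\mathrm{dist}(\chi,\mathcal R)/t)$. This gives
\[
\mu\big(\mathrm{dist}(\chi,\mathcal R)\ge t\big)\le\Lambda n^{-1/8}.
\]
Now let $\mathrm{dist}(\chi(a),\mathcal R)<t$ and $m>n^{7/8}$, so that $mt^2\ge n^{3/8}$. By \eqref{eq:E1} and \eqref{eq:E2}, $|\hc-\chi(a)|\le t$ with $P_a$-probability $1-\en$. On this event, \eqref{eq:E3} and \eqref{eq:E4}, applied on a nearby rich interval, give
\[
p_\nu(o)\ge n^{-1}e^{-Cymt^2}p_{\ha}(o).
\]
So the $\nu$-posterior gives mass $1-\en$ to $\{\dev(o,\cdot)\le2Cymt^2\}$. By \eqref{eq:E2}, on this set $|\chi-\hc|\le C\sqrt y\,t=Cn^{-1/8}$. Hence $E_a|h(a)-M_mh|\le Cn^{-1/8}$. Integrating with respect to $\mu$ proves \eqref{eq:half}. \qed

\end{document}
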